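# A sharp dimension-free theorem on approximate concavification under log-concave measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quasiconcave function need not be an increasing transform of a concave one. This paper determines how far it can be from such a transform when the error is weighted by a log-concave probability density on $\mathbb R^n$. For every positive quasiconvex function $G$ there is a convex function $u$ such that $u/G$ is dominated in the convex order by the exponential law of mean one. No regularity is assumed, the bound is independent of $n$, and the exponential law is best possible. Consequently, a quasiconcave function with values in $[0,1]$ is within $\varepsilon$, in mean, of a concave function composed with a change of scale of distortion $\exp(6/(5\varepsilon))$. The order $1/\varepsilon$ of the exponent is optimal. As an application, we bound the average Lagrangian duality gap of programs with an exponentially rescaled quasiconcave objective and bounded convex resource constraints, including the Rawlsian allocation problem.

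**Keywords:** quasiconcave programming, concavifiability, log-concave measure, convex order, duality gap, Rawlsian social welfare function

**Mathematics Subject Classifications 2020:** 26B25; 52A40; 90C46; 91B16

## 1 Introduction

Arrow and Enthoven [2] needed a separate theory of quasiconcave programming because a quasiconcave function cannot in general be made concave by a change of scale. This obstruction goes back to De Finetti [11] and Fenchel [13]. It already occurs for $x_2/x_1$, whose level lines are straight but not parallel (see Reny [22]). Tanaka [26] studies the Arrow–Enthoven conditions for locally Lipschitz functions, with the Rawlsian social welfare function as a motivation. Such first-order conditions do not restore Lagrangian duality, and they leave open a basic question: how much larger than the concave class is the quasiconcave class?

Exact concavifiability has been characterized by Kannai [15] and by Connell and Rasmusen [10]. Kannai [14] and Mas-Colell [21] approximate continuous convex preferences by concavifiable ones, and Richter and Wong [23] and Kannai [16] treat concave representations on finite sets. We know of no earlier estimate of the required change of scale that is independent of both the dimension and the regularity of the function.

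In this paper we give such an estimate in sharp form. Let $\mu$ be a log-concave probability measure with a density on $\mathbb R^n$, for example a Gaussian measure or the uniform distribution on a convex body. Theorem 1 provides, for every positive quasiconvex function $G$, a convex function $u\ge0$ such that
$$\int \Phi(u/G)\,d\mu\le\int_0^\infty\Phi(t)e^{-t}\,dt\qquad\text{for all convex }\Phi:\mathbb R\to\mathbb R .$$
In particular, $G/50\le u\le 5G$ with probability at least $0.94$, whatever the dimension. Since every positive increasing transform of $G$ is again quasiconvex, this constant-factor statement yields approximations of any prescribed accuracy. Section 3 derives them and proves their optimality. Section 4 treats Lagrangian duality.

The proof projects $G$ onto the cone of convex functions and decomposes $\mu$ along the sets on which the projection is affine. The pieces inherit both the concavity of $\mu$ and the optimality of the projection. A perturbation of a nearly worst piece then gives the bound. The decomposition is in the spirit of the localization method of Lovász and Simonovits [19] and the sweeping conditions of Rochet and Choné [24].

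We write $t_+=\max\{t,0\}$, $|A|$ for the volume of $A$, $d_S$ for the distance to $S$, and $H_n=1+\frac12+\dots+\frac1n$. Functions on a probability space are regarded as random variables. The notation $Z\preceq\zeta$ means that $Z$ and $\zeta$ are nonnegative, both have mean one, and
$$\mathbb E(Z-a)_+\le \mathbb E(\zeta-a)_+\qquad\text{for all }a\ge0 .$$
In that case $\mathbb E\Phi(Z)\le\mathbb E\Phi(\zeta)$ for every lower semicontinuous convex $\Phi:[0,\infty)\to(-\infty,\infty]$. The variables dominated by a fixed $\zeta$ are uniformly integrable, so the relation passes to limits in distribution.

For $1\le N\le\infty$, let $\xi_N$ be a random variable with
$$\mathbb P(\xi_N>t)=\Big(1-\frac{t}{N+1}\Big)_+^N\quad(N<\infty),\qquad \mathbb P(\xi_\infty>t)=e^{-t},\qquad t\ge0 .$$
Since $\mathbb E(\xi_N-a)_+=(1-a/(N+1))_+^{N+1}\le e^{-a}$, we have $\xi_N\preceq\xi_\infty$.

## 2 Approximation of quasiconvex functions by convex functions

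We begin with the classes of functions and measures involved.

**Definition 1.** A real function $f$ on a convex set is *quasiconcave* if all sets $\{f\ge t\}$ are convex, and *quasiconvex* if $-f$ is quasiconcave. A probability measure $\mu$ on $\mathbb R^n$ is *$1/N$-concave* if
$$\mu((1-\tau)A+\tau B)\ge M_\tau(\mu(A),\mu(B)),\qquad M_\tau(a,b)\equiv\big((1-\tau)a^{1/N}+\tau b^{1/N}\big)^N, \tag{1}$$
for all $\tau\in(0,1)$ and all compact $A,B$ of positive measure. For $N=\infty$ we put $M_\tau(a,b)=a^{1-\tau}b^\tau$ and call $\mu$ *log-concave*.

We use the following facts from Borell [6].

- A log-concave measure has convex support $K$. Unless it is a point mass, it has a density $e^{-q}$ on the affine hull of $K$, where $q$ is convex and finite on the relative interior of $K$.
- If $N<\infty$, a $1/N$-concave measure is log-concave and has compact support.
- On a bounded open convex subset of $\mathbb R^n$, the uniform distribution is $1/n$-concave. A probability density $h^k$ on such a set, with $k>0$ and $h$ positive and concave, defines a $1/(n+k)$-concave measure.

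The first lemma is a form of the classical inequality of Berwald [5].

**Lemma 1** *Let $\mu$ be $1/N$-concave, $N<\infty$. Let $\ell$ be affine and nonnegative on the support of $\mu$, with $\int\ell\,d\mu=1$. Then $\ell\preceq\xi_N$. In particular, $\ell\le N+1$ on the support.*

**Proof.** Put $F(t)=\mu(\ell\ge t)^{1/N}$ and $F_0(t)=(1-t/(N+1))_+$ for $t\ge0$. By (1), $F$ is concave where it is positive. Since $F(0)=1$, the quotient $(1-F(t))/t$ is nondecreasing there. Hence $F(t_1)<F_0(t_1)$ implies $F\le F_0$ on $[t_1,\infty)$.

Thus $F^N-F_0^N$ changes sign at most once, from positive to negative, and its integral is zero. Its integral over each $[a,\infty)$ is therefore nonpositive, which says that $\ell\preceq\xi_N$. Taking $a=N+1$ gives the last assertion. ■

In the next two lemmas, $\mu$ is a $1/N$-concave measure with a density on $\mathbb R^n$, $N<\infty$, $X$ is the interior of its support, and $u:X\to\mathbb R$ is convex. The set $X'$ where $u$ is differentiable has full measure, and $\nabla u$ is continuous on $X'$. Let $\nu$ be the law of $\nabla u$ under $\mu$, and let
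$$\mu=\int\mu_p\,d\nu(p)$$
be the disintegration of $\mu$ given $\nabla u=p$. The function $u$ agrees with an affine function on $\{\nabla u=p\}$.

We need two facts on optimal transport (Brenier [7]; Villani [27, Theorems 5.10 and 9.4, Corollary 5.23]). Let $\alpha$ and $\rho$ be compactly supported measures of equal finite mass, with $\alpha$ absolutely continuous. There is an $\alpha$-almost everywhere unique gradient of a convex function that sends $\alpha$ to $\rho$, called the Brenier map. If $\rho_k\to\rho$ weakly, with the same mass and with supports in a fixed ball, then the Brenier maps converge in $\alpha$-measure.

**Lemma 2** *For $\nu$-almost every $p$, the measure $\mu_p$ is $1/N$-concave.*

**Proof.** Fix compact sets $A,B$ and numbers $\tau\in(0,1)$ and $a,b>0$. Put $C=(1-\tau)A+\tau B$. Let $P$ be a bounded Borel set with $\nu(P)>0$ on which $\mu_p(A)\ge a$ and $\mu_p(B)\ge b$. It suffices to prove
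$$\int_P\mu_p(C)\,d\nu(p)\ge M_\tau(a,b)\,\nu(P). \tag{2}$$
Indeed, let $a,b,\tau$ be rational and let $A,B$ be finite unions of closed rational boxes. Then (2) gives (1) for $\mu_p$ and all these $A,B,\tau$, outside one null set of $p$. Approximation from outside extends it to all compact sets and all $\tau$.

Define
$$\alpha=\int_P\frac{\mu_p(\,\cdot\cap A)}{\mu_p(A)}\,d\nu(p),\qquad \beta=\int_P\frac{\mu_p(\,\cdot\cap B)}{\mu_p(B)}\,d\nu(p).$$
Then $a\alpha\le\mu$ and $b\beta\le\mu$. The map $\nabla u$ sends both $\alpha$ and $\beta$ to $\nu|_P$, so it is the Brenier map in both cases.

Fix $\varepsilon>0$. Choose compact sets $A'\subset A$ and $B'\subset B$ inside $\{x\in X'\mid\nabla u(x)\in P\}$ with $\alpha(A'),\beta(B')>\nu(P)-\varepsilon$. For $\delta\ge0$ put
$$C_\delta=\{(1-\tau)x+\tau y\mid x\in A',\ y\in B',\ |\nabla u(x)-\nabla u(y)|\le2\delta\}.$$
These compact sets decrease to $C_0$ as $\delta\downarrow0$. If $\nabla u(x)=\nabla u(y)=p$, then $p$ is a subgradient of $u$ all along $[x,y]$. Hence $C_0\cap X'\subset C\cap\{\nabla u\in P\}$, and
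$$\mu(C_0)\le\int_P\mu_p(C)\,d\nu(p). \tag{3}$$

Now fix $\delta>0$. Approximate $\nu|_P$ by a measure of the same mass with finitely many distinct atoms $p_j$, of masses $r_j$. For a close enough approximation, the Brenier maps from $\alpha$ and $\beta$ are within $\delta$ of $\nabla u$ outside sets of $\alpha$-measure and $\beta$-measure less than $\varepsilon$, respectively. These maps are the gradients of functions
$$\max_j\{\langle p_j,x\rangle-s_j\}\qquad\text{and}\qquad\max_j\{\langle p_j,x\rangle-t_j\}.$$
Ties in these maxima occur on null sets. We can therefore choose compact sets $A_j\subset A'$ and $B_j\subset B'$ with the following properties:

- $j$ is the unique maximizing index of the first maximum on $A_j$, and of the second on $B_j$;
- $|\nabla u-p_j|\le\delta$ on $A_j\cup B_j$;
- $\sum_j\alpha(A_j)$ and $\sum_j\beta(B_j)$ both exceed $\nu(P)-2\varepsilon$.

Since $\alpha(A_j),\beta(B_j)\le r_j$, we get
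$$\sum_j\min\{\alpha(A_j),\beta(B_j)\}\ge\sum_j(\alpha(A_j)+\beta(B_j)-r_j)\ge\nu(P)-4\varepsilon .$$

The sets $(1-\tau)A_j+\tau B_j$ lie in $C_\delta$. They are pairwise disjoint, because at a point $z$ of the $j$-th set, $j$ is the unique index $i$ maximizing $\langle p_i,z\rangle-(1-\tau)s_i-\tau t_i$. Applying (1) to each pair $A_j,B_j$ of positive measure gives
$$\mu(C_\delta)\ge M_\tau(a,b)\sum_j\min\{\alpha(A_j),\beta(B_j)\}\ge M_\tau(a,b)(\nu(P)-4\varepsilon).$$
Let $\delta\downarrow0$, use (3), and let $\varepsilon\downarrow0$. This proves (2). ■

**Remark.** Caravenna and Daneri [8] prove that the conditional measures of Lebesgue measure on the faces of a convex function are absolutely continuous. Concavity of conditional measures is proved for transport rays by Klartag [17], and for the leaves of maximal dimension of a 1-Lipschitz map by Ciosmak [9]. Transporting $\alpha$ and $\beta$ to a common measure is the idea behind the generalized geodesics of Ambrosio, Gigli and Savaré [1].

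The next lemma is the sweeping argument of Rochet and Choné [24], in the form that we need.

**Lemma 3** *Let $u\in L^2(\mu)$, and let $\sigma\in L^2(\mu)$ be a Borel function. Suppose that $\int u\sigma\,d\mu=0$ and that $\int\psi\sigma\,d\mu\ge0$ for all convex $\psi:\mathbb R^n\to\mathbb R$. Then, for $\nu$-almost every $p$, one has $\int\psi\sigma\,d\mu_p\ge0$ for all such $\psi$.*

**Proof.** We may assume that $\sigma\ne0$. Write $\sigma=\sigma_+-\sigma_-$. Taking $\psi=\pm1$ shows that $\sigma_-\mu$ and $\sigma_+\mu$ have equal mass, which we normalize to one. Every convex function has at least as large an integral under the second measure as under the first. By the theorem of Strassen [25], there are random vectors $Y_0,Y_1$ with these respective laws and $\mathbb E[Y_1\mid Y_0]=Y_0$. Both lie in $X'$ almost surely.

The nonnegative variable
$$u(Y_1)-u(Y_0)-\langle\nabla u(Y_0),Y_1-Y_0\rangle$$
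has conditional expectation $\mathbb E[u(Y_1)\mid Y_0]-u(Y_0)$, whose mean is $\int u\sigma\,d\mu=0$. So it vanishes almost surely. Then $\nabla u(Y_0)$ is a subgradient at $Y_1$, and $\nabla u(Y_0)=\nabla u(Y_1)$.

For each Borel set $P$, Jensen's inequality now gives
$$\int_P\Big(\int\psi\sigma\,d\mu_p\Big)d\nu(p)=\mathbb E\big[(\psi(Y_1)-\psi(Y_0))\,1_P(\nabla u(Y_0))\big]\ge0 .$$
Apply this to the maxima of finitely many affine functions with rational coefficients. They form a countable family that approximates every convex $\psi$ uniformly on the support of $\mu$. ■

Fix $N<\infty$. A pair $(\mu,w)$ is called *admissible* if $\mu$ is a $1/N$-concave measure on $\mathbb R^n$, possibly with lower-dimensional support, and $w$ is a Borel quasiconcave function on $\mathbb R^n$ with $0<\inf w\le\sup w<\infty$. The function $w$ will play the role of $1/G$. Let $\mathcal F$ be the set of $\Phi\in C^2(\mathbb R)$ such that $1/L\le\Phi''\le L$ for some $L>0$.

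Let $\mathcal C(\mu)$ be the cone of nonnegative convex functions on the relative interior of the support that belong to $L^2(\mu)$. It is closed in $L^2(\mu)$. Indeed, the value of a convex function at the centre of a ball is at most its average on the ball. So a sequence of nonnegative convex functions that is locally bounded in $L^1$ is locally bounded, and has a locally uniformly convergent subsequence.

**Lemma 4** *For every admissible pair $(\mu,w)$ and every $\Phi\in\mathcal F$,*
$$J(\mu,w)\equiv\inf\Big\{\int\Phi(vw)\,d\mu\ \Big|\ v:\mathbb R^n\to[0,\infty)\text{ convex}\Big\}\le\mathbb E\Phi(\xi_N).$$

**Proof.** If $\Phi'(0)\ge0$, take $v=0$. Suppose then that $\Phi'(0)<0$, and let $z_0>0$ be the minimizer of $\Phi$. Since $\Phi(v_+w)\le\Phi(vw)$, the restriction $v\ge0$ does not affect the infimum. Let $J^*$ be the supremum of $J$ over all admissible pairs. It is finite, because $J\le\Phi(0)$.

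Call an admissible pair *flat* if there is an affine function $\ell$, nonnegative on the support of $\mu$, such that
$$\int\psi\,\Phi'(\ell w)\,w\,d\mu\ge0\qquad\text{for all convex }\psi:\mathbb R^n\to\mathbb R. \tag{4}$$
Taking $\psi=v-\ell$ and using the convexity of $\Phi$, we see that a flat pair satisfies $J(\mu,w)=\int\Phi(\ell w)\,d\mu$.

*Step 1: $J^*$ is the supremum of $J$ over flat pairs.* Let $(\mu,w)$ be admissible. If $\mu$ is a point mass at $x$, the pair is flat with $\ell=z_0/w(x)$. Otherwise we work in the affine hull of the support.

The functional $u\mapsto\int\Phi(uw)\,d\mu$ is continuous and strongly convex on $L^2(\mu)$, so it has a minimizer $u$ in $\mathcal C(\mu)$. As before, $u$ is also a minimizer without the sign restriction. The variations $u+\varepsilon\psi$ and $(1\pm\varepsilon)u$ show that $\sigma=\Phi'(uw)w$ satisfies the hypotheses of Lemma 3. By Lemmas 2 and 3, almost every $(\mu_p,w)$ is a flat pair whose affine function agrees with $u$ almost everywhere for $\mu_p$.

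Moreover, $u$ is an increasing limit of nonnegative convex functions defined on the whole space. Dominated convergence gives
$$J(\mu,w)\le\int\Phi(uw)\,d\mu=\int J(\mu_p,w)\,d\nu(p),$$
which proves the claim.

*Step 2: a lower bound for $w$.* Let $(\mu,w)$ be flat, and let $K$ be the support of $\mu$. Taking $\psi=1$ in (4) shows that $\int\ell\,d\mu>0$. Multiplying $\ell$ and $w$ by reciprocal constants changes neither flatness nor $J$, so we assume $\int\ell\,d\mu=1$. By Lemma 1, $\ell\le N+1$ on $K$.

Put $w_0=z_0/(N+1)$ and $S=\{x\in K\mid w(x)\ge w_0\}$. On $K\setminus S$ we have $\ell w<z_0$, and so $\Phi'(\ell w)<0$. Taking $\psi=1$ in (4) shows that $S$ is nonempty. Since $w$ is quasiconcave, $S$ is convex, and we may take $\psi=d_S$ in (4). This gives $d_S=0$ almost everywhere.

Thus $S$ is a dense convex subset of $K$, and it contains the relative interior of $K$. Replacing $w$ by $\max\{w,w_0\}$, which changes it only on a null set, we may assume that $w\ge w_0$ everywhere.

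*Step 3: perturbation of a flat pair.* Put $h=1-1/w$, so that $|h|\le R\equiv1+1/w_0$. For $0<\varepsilon\le1/(2R)$ define
$$w_\varepsilon=(1+\varepsilon)w-\varepsilon=w(1+\varepsilon h).$$
The pair $(\mu,w_\varepsilon)$ is admissible.

Write $Z=\ell w$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. Since $\int\Phi(Z)\,d\mu\le\Phi(0)$, both $\|Z\|$ and $\|\Phi'(Z)\|$ are bounded in terms of $\Phi$ alone. For a convex function $v$, put $Y=vw$ and $\Delta=vw_\varepsilon-Z=(Y-Z)+\varepsilon hY$. By (4), $\int\Phi'(Z)(Y-Z)\,d\mu\ge0$. Strong convexity therefore gives
$$\int\Phi(vw_\varepsilon)\,d\mu\ge J(\mu,w)+\varepsilon\int\Phi'(Z)hY\,d\mu+\frac{\|\Delta\|^2}{2L}. \tag{5}$$

The identity $Y-Z=(\Delta-\varepsilon hZ)/(1+\varepsilon h)$ gives $\|Y-Z\|\le2\|\Delta\|+2\varepsilon R\|Z\|$. So replacing $Y$ by $Z$ in the middle term of (5) costs at most $C_1\varepsilon(\|\Delta\|+\varepsilon)$. Minimizing over $\|\Delta\|$, we obtain
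$$J(\mu,w_\varepsilon)\ge J(\mu,w)+\varepsilon\int\Phi'(Z)hZ\,d\mu-C_2\varepsilon^2,$$
where $C_1$ and $C_2$ depend only on $\Phi$ and $N$.

Now $hZ=Z-\ell$ and $\Phi'(Z)(Z-\ell)\ge\Phi(Z)-\Phi(\ell)$. By Lemma 1, $\int\Phi(\ell)\,d\mu\le\mathbb E\Phi(\xi_N)$. Hence
$$J^*\ge J(\mu,w_\varepsilon)\ge(1+\varepsilon)J(\mu,w)-\varepsilon\,\mathbb E\Phi(\xi_N)-C_2\varepsilon^2 .$$
Take the supremum over flat pairs. By Step 1, $J^*\le\mathbb E\Phi(\xi_N)+C_2\varepsilon$. Letting $\varepsilon\downarrow0$ completes the proof. ■

We are ready for the main theorem.

**Theorem 1** *Let $1\le N\le\infty$. Let $\mu$ be a $1/N$-concave probability measure with a density on $\mathbb R^n$, and let $X$ be the interior of its support. For every quasiconvex function $G:X\to(0,\infty)$ there is a convex function $u:X\to[0,\infty)$ such that, under $\mu$,*
$$u/G\preceq\xi_N. \tag{6}$$
*In particular,*
$$\mu(u\le tG)\le2t\quad(t>0),\qquad \mu(u\ge tG)\le e^{1-t}\quad(t\ge1). \tag{7}$$

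**Proof.** *Case (a): $N<\infty$, and $G$ is bounded above and away from zero.* The boundaries of the convex sets $\{G\le t\}$, $t\in\mathbb Q$, are null. So $G$ agrees almost everywhere with its lower semicontinuous hull, which is Borel and quasiconvex, and we replace $G$ by that hull. Extend $w=1/G$ outside $X$ by its infimum. Then $(\mu,w)$ is admissible.

For $\Phi\in\mathcal F$ and $\delta>0$, consider
$$\Big\{u\in\mathcal C(\mu)\ \Big|\ \int\Phi(uw)\,d\mu\le\mathbb E\Phi(\xi_N)+\delta\Big\}.$$
This set is closed, convex and bounded in $L^2(\mu)$, hence weakly compact. Suppose that the sets belonging to $\Phi_1,\dots,\Phi_k$ and some $\delta$ had no common point. When finitely many convex functions on a convex set are never simultaneously negative, some convex combination of them is nonnegative everywhere (Fan, Glicksberg and Hoffman [12]). So a convex combination $\Phi\in\mathcal F$ of the $\Phi_i$ would satisfy
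$$\int\Phi(uw)\,d\mu\ge\mathbb E\Phi(\xi_N)+\delta\qquad\text{for all }u\in\mathcal C(\mu),$$
contrary to Lemma 4.

By compactness, one function $u$ satisfies $\int\Phi(uw)\,d\mu\le\mathbb E\Phi(\xi_N)$ for all $\Phi\in\mathcal F$. We approximate $\pm t$ and $(t-a)_+$ by members of $\mathcal F$, by mollifying and adding a small multiple of $t^2$. This gives (6).

*Case (b): the general case.* The functions $G_k=\min\{\max\{G,1/k\},k\}$ are quasiconvex. If $N<\infty$, put $\mu_k=\mu$. If $N=\infty$ and $\mu$ has density $e^{-q}$, let $\mu_k$, for large $k$, have density proportional to $(1-q/k)^k$ on $\{x\in X\mid q(x)<k,\ |x|<k\}$. This measure is $1/(n+k)$-concave, and $\mu_k\to\mu$ in total variation by dominated convergence. In both situations, Case (a) gives convex functions $u_k\ge0$ with $u_k/G_k\preceq\xi_N$ under $\mu_k$.

The function $G$ is locally bounded above, since on a simplex it is at most its largest value at a vertex. The densities of $\mu_k$ are locally bounded below, uniformly for large $k$. As $\int u_k/G_k\,d\mu_k=1$, the $u_k$ are locally bounded in $L^1$. A subsequence therefore converges locally uniformly on $X$ to a convex function $u$. Along it, the law of $u_k/G_k$ under $\mu_k$ converges to the law of $u/G$ under $\mu$, and (6) follows.

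Finally, $Z=u/G$ satisfies $Z\preceq\xi_\infty$. Hence
$$\mu(Z\le t)\le t^{-1}\mathbb E(2t-\xi_\infty)_+\le2t,$$
and, for $t\ge1$,
$$\mu(Z\ge t)\le\mathbb E(\xi_\infty-t+1)_+=e^{1-t}.$$
This proves (7). ■

**Remark.** The function $u$ depends on $\mu$. An exceptional set cannot be avoided, because a monotone function with a large jump is not everywhere within a fixed factor of a continuous one.

## 3 The price of concavification

We first show that the dominating law in Theorem 1 cannot be improved, even for smooth functions.

**Theorem 2** *Let $\mu$ be the law of $\xi_N$ on the line, $1\le N\le\infty$, or let $N=n$ and let $\mu$ be uniform on an $n$-simplex. Suppose that a random variable $\zeta$ has the following property: for every smooth positive quasiconvex $G$ on $X$ there is a convex $u$ with $u/G\preceq\zeta$. Then $\xi_N\preceq\zeta$.*

**Proof.** Write the points of the simplex as $(1-s)y+se$, where $e$ is a vertex and $y$ lies in the opposite facet. Under $\mu$, the variables $s$ and $y$ are independent, and $t=(n+1)s$ has the law of $\xi_n$. Suppose that $G$ depends only on $t$. Averaging $u$ over $y$ gives a convex function of $t$, and preserves $u/G\preceq\zeta$ by Jensen's inequality. So it suffices to treat monotone functions on the line.

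For $k\ge2$ put $\eta_k=\mu((0,1/k])/k$. Let $G_k$ be smooth and nondecreasing, with
$$G_k(t)=\eta_k\quad(t\le1/k),\qquad G_k(t)=1\quad(t\ge2/k). \tag{8}$$
Choose convex $u_k$ with $u_k/G_k\preceq\zeta$. Then $\int u_k\,d\mu\le1$, and $u_k(t_k)\le1/k$ at some point $t_k\le1/k$. A subsequence converges locally uniformly to a convex function $u\preceq\zeta$.

Apply convexity at the points $t_k<t<t'$ and pass to the limit. This shows that $u(t)/t$ is nondecreasing. Since $u(t)-t$ has mean zero, it is nonpositive to the left of some point $t_*$ and nonnegative to the right. For $\Phi(t)=(t-a)_+$, with right derivative $\Phi'$, we obtain
$$\Phi(u(t))-\Phi(t)\ge\Phi'(t)(u(t)-t)\ge\Phi'(t_*)(u(t)-t).$$
Integration gives $\xi_N\preceq u\preceq\zeta$. ■

We now return to quasiconcave functions and measure the change of scale in two ways.

**Definition 2.** For $r>0$, a function $g:X\to(-\infty,\infty]$ is *$r$-concave* if $-e^{-rg}$ is concave (see Avriel [4], up to a sign convention). The *distortion* of an increasing bi-Lipschitz map $\varphi:\mathbb R\to\mathbb R$ is $\operatorname{Lip}(\varphi)\operatorname{Lip}(\varphi^{-1})$.

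We will use the convex function $\Phi_0(z)=\max\{-\log z,\ z-1\}$. It satisfies $\Phi_0(z)\ge|\log z|$ and
$$\mathbb E\Phi_0(\xi_\infty)=\int_0^1\frac{1-e^{-t}}t\,dt+\frac1e\le1-\frac14+\frac1{18}+\frac1e<\frac65. \tag{9}$$

**Corollary 1** *Let $\mu$ be a log-concave probability measure with a density on $\mathbb R^n$, let $X$ be the interior of its support, let $f:X\to\mathbb R$ be quasiconcave, and let $r>0$.*

*(a) There is an $r$-concave function $g$ with*
$$\int|f-g|\,d\mu\le\frac6{5r},\qquad \mu(|f-g|\ge t/r)\le3e^{-t}\quad(t\ge0).$$

*(b) If $\mu$ is uniform and $f$ is continuous, there is an $r$-concave function $g\ge f$ with $\int(g-f)\,d\mu\le H_n/r$. On a simplex, the constant $H_n$ is best possible.*

**Proof.** Apply Theorem 1 to $G=e^{-rf}$, and put $Z=u/G$.

For (a), take $g=-r^{-1}\log u$. Then $r(f-g)=\log Z$. The first bound follows from (9), and the second from (7) and $e^t\ge1+t$.

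For (b), take $N=n$. Then $Z\le n+1$ almost everywhere, and hence everywhere by continuity. So $g=-r^{-1}\log(u/(n+1))$ satisfies $g\ge f$, and
$$r\int(g-f)\,d\mu\le\mathbb E\Big[-\log\frac{\xi_n}{n+1}\Big]=\int_0^1\frac{1-(1-s)^n}{s}\,ds=H_n. \tag{10}$$

For optimality, use the coordinates of the proof of Theorem 2 and take $f=-r^{-1}\log G_k(t)$, with $G_k$ as in (8). Let $g\ge f$ be $r$-concave. The convex function $e^{-rg}\le G_k$ is at most $\eta_k+s$ at the point $(1-s)y+se$. So $r(g-f)\ge(-\log(\eta_k+s))_+$ wherever $t\ge2/k$. As $k\to\infty$, the integral of this lower bound tends to $H_n$. ■

The exponential change of scale is chosen without regard to $f$. The next theorem shows that adapting the scale to $f$ cannot improve the order of the exponent.

**Theorem 3** *(a) For every $\varepsilon>0$ there is an increasing map $\varphi$ of distortion $\exp(6/(5\varepsilon))$ with the following property. For every $n$, every log-concave probability measure $\mu$ with a density on $\mathbb R^n$, and every quasiconcave $f:X\to[0,1]$, there is a concave $v:X\to\mathbb R$ with*
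$$\int|f-\varphi\circ v|\,d\mu\le\varepsilon. \tag{11}$$

*(b) Let $\mu$ be uniform on $X=\{x\in\mathbb R^2\mid 1<x_1<6,\ 0<x_2<x_1\}$, and let $f(x)=x_2/x_1$. If (11) holds with a concave $v$ and an increasing bi-Lipschitz $\varphi$, then the distortion of $\varphi$ is at least $\frac14\exp(c/\varepsilon)$, where $c>0$ is an absolute constant.*

**Proof.** (a) Put $r=6/(5\varepsilon)$. Let $\varphi(s)=-r^{-1}\log(-s)$ on $[-1,-e^{-r}]$, and continue it along its tangent lines at both ends. Its distortion is $e^r$. Apply Theorem 1 to $G=e^{-rf}$, which takes values in $[e^{-r},1]$. Put $Z=u/G$ and $v=-u$.

If $e^{-r}\le u\le1$, then $r|f-\varphi(v)|=|\log Z|$. If $u>1$, then
$$r|f-\varphi(v)|=\log(1/G)+u-1\le 1/G+u-2\le Z-1 .$$
If $u<e^{-r}$, then
$$r|f-\varphi(v)|=\log(Ge^r)+1-ue^r\le-\log Z .$$
So $r|f-\varphi(v)|\le\Phi_0(Z)$ everywhere, and (9) gives (11).

(b) Put $\eta=140\varepsilon$. We prove that the distortion is at least $2^{1/(72\eta)-2}$. This is trivial if $\eta>1/8$, so assume $\eta\le1/8$.

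Let $\psi=\varphi^{-1}$, $A_t=\{v\ge\psi(t)\}$ and $B_t=\{f\ge t\}$. The sets $A_t$ are convex. Since $|X|=35/2$, inequality (11) gives $\int|A_t\triangle B_t|\,dt\le\eta/8$. Call a level $t\in[1/4,3/4]$ *good* if $|A_t\triangle B_t|\le\eta/2$. The good levels have measure at least $1/4$.

For a good level $t$ and $a\in[2,5]$, we claim that
$$(a,ta+\eta)\in A_t,\qquad\text{and}\qquad (a,b)\in A_t\ \Longrightarrow\ b>ta-2\eta. \tag{12}$$
The parallelogram $Q=\{|x_1-a|<1,\ 0<x_2-tx_1<2\eta\}$ lies in $B_t$ and has area $4\eta$. Hence $|Q\cap A_t|\ge7\eta/2$. So $Q\cap A_t$ contains two points symmetric about the centre of $Q$, which proves the first assertion. Suppose next that $(a,b)\in A_t$ and $b\le ta-2\eta$. The midpoints between $(a,b)$ and the points of $Q\cap A_t$ form a subset of $A_t\setminus B_t$ of area at least $7\eta/8$. This is impossible, and (12) is proved.

Let $t_1<\dots<t_k$ be a maximal family of good levels with gaps $d_j=t_{j+1}-t_j\ge9\eta$. By maximality, $18\eta k\ge1/4$. For $1<j<k$, define $\theta\in(0,1)$ by
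$$\psi(t_j)=(1-\theta)\psi(t_{j-1})+\theta\psi(t_{j+1}).$$
By (12) and the concavity of $v$, the point
$$(1-\theta)(5,\,5t_{j-1}+\eta)+\theta(2,\,2t_{j+1}+\eta)$$
lies in $A_{t_j}$. The second part of (12) then gives
$$(1-\theta)(5d_{j-1}-3\eta)<\theta(2d_j+3\eta).$$
Since both gaps are at least $9\eta$, it follows that $2(1-\theta)d_{j-1}<\theta d_j$. In other words,
$$\frac{\psi(t_j)-\psi(t_{j-1})}{d_{j-1}}>2\,\frac{\psi(t_{j+1})-\psi(t_j)}{d_j}.$$
The distortion is therefore at least $2^{k-2}\ge2^{1/(72\eta)-2}$. ■

**Remark.** Part (b) is a quantitative form of the classical obstruction of nonparallel level lines (see Reny [22]). Together, the two parts show that in the mean no quasiconcave function with values in $[0,1]$, in any dimension, is harder to concavify than this planar example, apart from the constant in the exponent.

## 4 Economics application

Consider the resource allocation problem
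$$\text{(P}_b)\qquad V(b)\equiv\sup\{f(x)\mid x\in S,\ c_i(x)\le b_i,\ i=1,\dots,m\}.$$
We make the following assumptions.

- $S$ is a convex subset of a real vector space.
- $f:S\to\mathbb R$ is quasiconcave and bounded above.
- Each $c_i:S\to[0,\beta_i)$ is convex, where $\beta_i<\infty$.
- Inaction is possible, that is, $c(x^0)=0$ for some $x^0\in S$.

The resource vector $b$ ranges over the box $B=\prod_i(0,\beta_i)$.

Replacing $f$ by $-e^{-rf}$ does not change the solutions of (P$_b$). Define the Lagrangian bound $D_r(b)$, expressed in the original units of $f$, by
$$-e^{-rD_r(b)}=\inf_{\lambda\in\mathbb R^m_+}\ \sup_{x\in S}\ \big\{-e^{-rf(x)}+\langle\lambda,b-c(x)\rangle\big\}. \tag{13}$$
Weak duality and the choice $\lambda=0$ give $V(b)\le D_r(b)\le\sup f$.

**Theorem 4** *Under the above assumptions, for every $r>0$,*
$$\frac1{|B|}\int_B\big(D_r(b)-V(b)\big)\,db\le\frac{H_m}r\le\frac{1+\log m}r .$$

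**Proof.** The function $V$ is finite on $B$. It is quasiconcave, because a convex combination of points feasible for $b$ and $b'$ is feasible for the same combination of $b$ and $b'$. Apply Theorem 1 to $G=e^{-rV}$, with the uniform distribution on $B$ and $N=m$. The resulting function satisfies $u/(m+1)\le G$ almost everywhere.

Fix $b\in B$. Let $\ell$ be an affine minorant of $u/(m+1)$ that touches it at $b$, let $p$ be its gradient, and put $\lambda_i=(-p_i)_+$. For $x\in S$, we have
$$\ell(b')\le G(b')\le e^{-rf(x)}$$
for almost every $b'$ in $\prod_i(c_i(x),\beta_i)$. By continuity, $\ell\le e^{-rf(x)}$ on the closure of this box. Choose $b_i'=c_i(x)$ if $p_i<0$, and $b_i'=\beta_i$ otherwise. Then
$$\frac{u(b)}{m+1}+\langle\lambda,b-c(x)\rangle\le\ell(b')\le e^{-rf(x)} .$$
Since $x$ is arbitrary, (13) gives $e^{-rD_r(b)}\ge u(b)/(m+1)$. Hence
$$r(D_r-V)\le-\log\frac{u}{(m+1)G}.$$
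Integrating and using (6) as in (10) proves the theorem. ■

**Remark.** The estimate requires no continuity of $f$ and does not depend on the number of decision variables. Aubin and Ekeland [3] bound the duality gap of separable programs by the nonconvexity of their terms. Luenberger [20] obtains quasiconvex duality by replacing the Lagrangian with a surrogate constraint, and Li [18] closes the gap for a class of programs by transforming both objective and constraints. In Theorem 4 the resources keep their linear prices.

Quasiconcavity cannot be dropped. For $S=[0,1)^2$, $c(x)=x$ and $f(x)=\max\{x_1,x_2\}$, one has $V(b)=\max\{b_1,b_2\}$. If $b_1+b_2<1$, then $b$ is a convex combination of the points $(b_1+b_2,0)$ and $(0,b_1+b_2)$ of $S$, so $D_r(b)\ge b_1+b_2$ for every $r$.

**Example.** Let $k$ individuals have continuous quasiconcave utility functions $U_1,\dots,U_k$ on $\mathbb R_+^m$. The Rawlsian allocation problem is (P$_b$) with
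$$f(x)=\min_{1\le j\le k}U_j(x^j),\qquad c(x)=\sum_{j=1}^kx^j,\qquad S=\{x\ge0\mid c_i(x)<\beta_i,\ i=1,\dots,m\}.$$
Theorem 4 shows that linear shadow prices for the rescaled problem certify the optimal Rawlsian welfare to within $H_m/r$, on average over resources. The bound is the same for all population sizes and all such utility functions.

There is also an interpretation in terms of risk. Suppose that a planner with constant absolute risk aversion $r$ may choose any finite lottery over $S$ whose expected use of resources is at most $b$. Taking expectations in (13) shows that the certainty equivalent $-r^{-1}\log\mathbb Ee^{-rf(x)}$ is at most $D_r(b)$. Thus the average gain from randomization is at most $H_m/r$.

## 5 Conclusion

Under a log-concave probability density, every positive quasiconvex function is a convex function divided by a random factor that is no more dispersed than an exponential variable. The bound is sharp and involves neither dimension nor smoothness. For quasiconcave functions with values in $[0,1]$, it shows that concavification with mean error $\varepsilon$ has worst-case distortion $\exp(\Theta(1/\varepsilon))$. It also gives an approximate Lagrangian duality for the programs of Section 4.

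These estimates hold in measure or on average, and they make no assertion about a prescribed point or a prescribed resource vector. The proof of Theorem 1 gives no efficient way to compute the convex approximation. Finding one, and extending Theorem 4 to quasiconvex constraint functions, remain open problems.
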